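\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\DeclareMathOperator{\supN}{supN}
\DeclareMathOperator{\MOC}{MOC}
\DeclareMathOperator{\OC}{OC}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}}
\newcommand{\HAck}{\textnormal{\textsc{HAck}}}

\begin{document}

\title{Hierarchical Supervisory Control under Partial Observation: The Implication Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Observation consistency and modified observation consistency allow a supervisor of a partially observed discrete-event system to be designed on an abstraction of the plant. Both conditions depend on the choice of the observable and the high-level events, and both are undecidable for finite automata. We ask when their validity for some choices implies their validity for another choice in every plant.
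  If one event is observable and high-level in all the choices involved, we show that four rewriting rules derive exactly the valid implications. If they do not derive modified observation consistency, then some finite plant satisfies the assumptions and loses permissiveness on the high level. With such a common event, the implication problem is decidable and hyper-Ackermann-complete, and it is solvable in polynomial time for multi-level hierarchies with a fixed set of sensors.
  Without a common event, the problem is undecidable. For every fixed $k$, it remains undecidable even if any $k$ of the choices have a common event.
\end{abstract}

\section{Introduction}
  A plant that is too large for direct supervisor synthesis is often replaced by its projection to a set of high-level events. Zhong and Wonham~\cite{ZW90} initiated the study of conditions under which nothing is lost by this replacement. For completely observed discrete-event systems (DES), their work was developed further by Wong and Wonham~\cite{WW96} and by Schmidt and Breindl~\cite{SB11}.

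  For partially observed DES, Boutin et al.~\cite{Boutin11} introduced {\em observation consistency\/} (OC) to transfer observability and normality between the levels. Komenda and Masopust~\cite{KM22} strengthened it to {\em modified observation consistency\/} (MOC), under which the supremal normal sublanguage of a prefix-closed specification can be computed on the high level. They later applied MOC in modular control~\cite{KM23}.

  Recently, Miao et al.~\cite{Miao26} proved that the verification of OC and MOC is undecidable for finite automata, and that it is \PSpace-complete if every cycle of the plant contains an observable high-level event. Masopust determined the complexity of the related local and relabeling conditions~\cite{M26a,M26b}.

  These verification results concern one observable alphabet and one high-level alphabet. A designer, however, deals with many of them: a hierarchy may have several levels, sensors are added and removed, and a good abstraction has to be searched for. The case study of~\cite{KM22} performs such a search, and it stays with nested alphabets, for which MOC holds automatically. For other alphabets, consistency may need a separate proof, and one would like to reuse the proofs that are already available. We therefore ask the following question (Problem~\ref{prob}). {\em If a plant is known to be (M)OC for some pairs of alphabets, for which other pairs must it be (M)OC?} Two laws of this kind are proved in~\cite{KM22}: MOC implies OC, and nested alphabets imply MOC. To our knowledge, the general question has not been considered.

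  The answer depends on whether there is a {\em common event}, that is, an event that belongs to all the alphabets involved. The events of the specification are common in the search just mentioned. The clock tick of a timed DES~\cite{BW94} is common if it is observed and kept on all levels.

  Assuming a common event, we show that four rewriting rules derive all valid implications, and that every invalid implication is refuted by a plant with a finite language (Theorem~\ref{thmMain}). The rules are also complete for the purpose that MOC serves: if they do not derive MOC, then the assumptions do not guarantee that the supremal normal sublanguages of the two levels agree. Still assuming a common event, the implication problem is decidable, although the individual conditions are not, and it is hyper-Ackermann-complete (Theorem~\ref{thmHAck}). If, in addition, all the pairs come from a multi-level hierarchy with a fixed set of sensors, the problem reduces to graph reachability (Theorem~\ref{thmFixed}).

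  Without a common event, prefix-closedness of the plant language gives rise to further laws (Example~\ref{exPrefix}), and no effective proof system captures all of them. For every fixed $k$, the problem is undecidable even if any $k$ of the pairs have a common event (Theorem~\ref{thmUndec}).

  The closest question that we know of comes from database theory. MOC has the form of an embedded multivalued dependency of Fagin~\cite{Fagin77}, and Herrmann~\cite{Herrmann95} proved that implication of these dependencies is undecidable. Our decidability result puts no bound on the alphabets or on their intersections. The difference arises because a tuple is determined by its entries, whereas projections of a string to disjoint alphabets leave their interleaving open. Lemma~\ref{lemPlant} exploits this freedom.

  Several ideas are borrowed. The construction of intermediate points in Lemma~\ref{lemFrame} follows the theory of generalized metric spaces of Jawhari et al.~\cite{JMP86}, in which Kabil and Pouzet~\cite{KP98} used Higman's lemma to obtain finiteness. Making a language prefix-closed by means of a final event is a device used by Miao et al.~\cite{Miao26}. Our lower bounds rest on known results on lossy channel machines~\cite{CS08,Mayr03}, which Greati and Ramanayake~\cite{GR24} used in a similar way for the Lambek calculus with weakening.

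\section{Preliminaries and Definitions}
  We use the standard terminology of supervisory control~\cite{CL08}. Let $\Sigma$ be a finite set of events. For $Z\subseteq\Sigma$, the {\em projection\/} $P_Z\colon\Sigma^*\to Z^*$ erases the events outside $Z$. We write $s\sim_Z t$ if $P_Z(s)=P_Z(t)$. The empty string is $\eps$, and $w^R$ is the reverse of $w$. A {\em factor\/} of $w$ is a contiguous part of $w$, a {\em subword\/} is obtained from $w$ by deleting letters, and a {\em block\/} is a maximal nonempty factor consisting of copies of one letter.

  If $s\sim_{X\cap Y}t$, then there is $r\in(X\cup Y)^*$ with $s\sim_X r\sim_Y t$. It is obtained by interleaving $P_X(s)$ and $P_Y(t)$ between the consecutive events of $X\cap Y$, and we call it a {\em merge\/} of these two strings. No event occurs in $r$ more often than it does in both $s$ and $t$.

  A {\em plant language\/} is a language generated by a deterministic finite automaton, that is, a nonempty prefix-closed regular language. Let $L$ be a plant language, and let $X$ and $Y$ be the sets of observable and high-level events, respectively. As in~\cite{KM22}, we write $P=P_X$ and $Q=P_Y$, and $P_{hi}$ is the projection from $Y^*$ to $(X\cap Y)^*$.

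  The language $L$ is OC if, whenever $t,t'\in Q(L)$ satisfy $P_{hi}(t)=P_{hi}(t')$, some $s,s'\in L$ satisfy $Q(s)=t$, $Q(s')=t'$, and $P(s)=P(s')$. It is MOC if, whenever $s\in L$ and $t'\in Q(L)$ satisfy $P_{hi}(Q(s))=P_{hi}(t')$, some $s'\in L$ satisfies $Q(s')=t'$ and $P(s')=P(s)$.

  A language $K\subseteq L$ with the prefix closure $\overline K$ is {\em normal\/} if $\overline K=P^{-1}P(\overline K)\cap L$, and $\supN(K,L,P)$ is the largest normal sublanguage of $K$. For $K\subseteq Q(L)$, we have $K\|L=Q^{-1}(K)\cap L$. Komenda and Masopust~\cite[Corollary~14]{KM22} proved that if $L$ is MOC, then
  \begin{equation}\label{eqSupN}
    \supN(K\|L,L,P)=\supN(K,Q(L),P_{hi})\parallel L
  \end{equation}
  for every prefix-closed $K\subseteq Q(L)$.

\section{The Implication Problem}
  A {\em statement\/} is an expression $\MOC(X,Y)$ or $\OC(X,Y)$ with $X,Y\subseteq\Sigma$. A plant language {\em satisfies\/} it if the language is MOC, respectively OC, for the observable events $X$ and the high-level events $Y$. The {\em core\/} of such a statement $\sigma$ is $C(\sigma)=X\cap Y$. A {\em common event\/} of a set of statements is an event that belongs to all their cores.

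  \begin{prob}[Implication]\label{prob}
    Given an alphabet $\Sigma$, a set $\Pi$ of statements, called {\em premises}, and a statement $\sigma$, decide whether every plant language over $\Sigma$ that satisfies all the premises satisfies $\sigma$. If so, we write $\Pi\models\sigma$.
    \hfill$\diamond$
  \end{prob}

  For an instance of the problem, let $\A$ be the family of the sets $X$, $Y$, and $X\cap Y$ of all the statements of $\Pi\cup\{\sigma\}$. We treat the members of $\A$ as letters, and call the words over $\A$ {\em patterns}. The pattern of a statement is
  \[
    \pi(\MOC(X,Y))=XY,\qquad \pi(\OC(X,Y))=YXY\,.
  \]

  \begin{defn}
    A {\em frame\/} is a set $M$ with equivalence relations $\approx_Z$, for $Z\in\A$, such that $p\approx_{Z'}q$ implies $p\approx_Z q$ whenever $Z\subseteq Z'$. For a pattern $\alpha=Z_1\cdots Z_k$, an {\em $\alpha$-path\/} from $p$ to $q$ is a sequence
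    $p=p_0\approx_{Z_1}p_1\approx_{Z_2}\cdots\approx_{Z_k}p_k=q$ in $M$.
    The frame {\em satisfies\/} a statement $\rho$ if there is a $\pi(\rho)$-path from $p$ to $q$ whenever $p\approx_{C(\rho)}q$.
    \hfill$\diamond$
  \end{defn}

  A plant language $L$ with the relations $\sim_Z$ is a frame. Writing the high-level strings in the definitions of OC and MOC as projections of strings of $L$, we see that $L$ satisfies a statement if and only if this frame does.

\section{A Complete Calculus}
  Our calculus rewrites the pattern of the path that is required into patterns of paths that suffice to construct it.

  \begin{defn}
    For patterns $\alpha$ and $\beta$, we write $\alpha\to\beta$ if $\beta$ results from $\alpha$ by rewriting a factor with one of the following rules, where $Z,Z'\in\A$:
    \begin{enumerate}
      \item[(R1)] $Z\to\eps$;
      \item[(R2)] $Z\to ZZ$;
      \item[(R3)] $Z\to Z'$ if $Z\subseteq Z'$;
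      \item[(R4)] $\pi(\rho)\to C(\rho)$ and $\pi(\rho)^R\to C(\rho)$ for $\rho\in\Pi$.
    \end{enumerate}
    We write $\Pi\vdash\sigma$ if $\pi(\sigma)\to^* C(\sigma)$.
    \hfill$\diamond$
  \end{defn}

  The two laws of~\cite{KM22} have short derivations. If $X$ and $Y$ are nested, then $XY\to X\cap Y$ by (R1), and the premise $\MOC(X,Y)$ gives $YXY\to XY\to X\cap Y$. We often use the following consequence of (R2)--(R4). If $\MOC(U,V)\in\Pi$, and $A,B\in\A$ satisfy $A\subseteq U$ and $B\subseteq V$, then
  \begin{equation}\label{eqInsert}
    AB\to^* AUVB\to A\,(U\cap V)\,B\,,
  \end{equation}
  and, symmetrically, $BA\to^* B\,(U\cap V)\,A$.

  \begin{exmp}\label{exLaws}
    Let $[a]=\{a,\#\}$, $[ac]=\{a,c,\#\}$, etc. The premises $\MOC([ac],[cb])$, $\MOC([ad],[dc])$, $\MOC([ce],[eb])$, and $\MOC([d],[e])$ derive $\MOC([a],[b])$, because
    \[
      [a][b]\to^*[a][c][b]\to^*[a][d][c][e][b]\to^*[d][e]\to\{\#\}\,.
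    \]
    On the other hand, $\MOC([a],[bd])$ does not derive $\OC([ad],[bd])$. Starting from $[bd][ad][bd]$, rules (R1)--(R3) produce neither $[d]$ nor the letter $[a]$ required by (R4). By Theorem~\ref{thmMain} below, a new sensor for a high-level event can therefore turn an MOC plant into a plant that is not even OC.
    \hfill$\diamond$
  \end{exmp}

  We first check that the rules are sound.

  \begin{lem}\label{lemSound}
    Let a frame satisfy $\Pi$, and let $\alpha\to^*\beta$. If there is a $\beta$-path from $p$ to $q$, then there is an $\alpha$-path from $p$ to $q$. In particular, $\Pi\vdash\sigma$ implies $\Pi\models\sigma$.
  \end{lem}
  \begin{IEEEproof}
    It suffices to consider one step. For (R1), we use reflexivity, for (R2) transitivity, and for (R3) the definition of a frame. For (R4), we use the premise $\rho$, together with symmetry for the reversed pattern.
  \end{IEEEproof}

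  The converse takes two steps. In the first one, we refute an underivable statement in a finite frame.

  \begin{lem}\label{lemFrame}
    If $\Pi\not\vdash\sigma$, then there is a finite frame that satisfies $\Pi$ and does not satisfy $\sigma$.
  \end{lem}
  \begin{IEEEproof}
    Let $C=C(\sigma)$ and $\D=\{\alpha\in\A^*\mid\alpha\to^* C\}$. By (R1), a pattern that has a subword in $\D$ belongs to $\D$. By Higman's lemma~\cite{Higman52}, every language with this property is regular. Hence $\D$ has finitely many quotients, where the quotient of $p\subseteq\A^*$ by $\alpha$ is $p/\alpha=\{\gamma\mid\alpha\gamma\in p\}$.

    Let $M$ consist of all intersections of one or more quotients of $\D$. The set $M$ is finite and closed under intersections and quotients. Every $p\in M$ inherits from $\D$ the property that $\alpha\to^*\beta$ and $\beta\in p$ imply $\alpha\in p$. Consequently,
    \begin{equation}\label{eqMono}
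      \alpha\to^*\beta\quad\text{implies}\quad p/\beta\subseteq p/\alpha\,.
    \end{equation}
    In particular, $p\subseteq p/Z$. Moreover, for $Z\subseteq Z'$, the patterns $Z$ and $Z'Z$ rewrite to each other, and hence $p/Z'Z=p/Z$. We define $p\approx_Z q$ by $p/Z=q/Z$. The equality $p/Z'Z=p/Z$ shows that $M$ is a frame.

    Consider a premise with the pattern $Z_1\cdots Z_k$ and the core $W$, and let $p\approx_W q$. For $i=0,\ldots,k$, we set
    \[
      p_i=(p/Z_1\cdots Z_i)\cap(q/Z_k\cdots Z_{i+1})\in M\,.
    \]
    By (R4) and~\eqref{eqMono}, $p\subseteq p/W=q/W\subseteq q/Z_k\cdots Z_1$, and hence $p_0=p$. Symmetrically, $p_k=q$. Since the quotients by $Z_iZ_i$ and by $Z_i$ coincide,
    \[
      p_{i-1}/Z_i=(p/Z_1\cdots Z_i)\cap(q/Z_k\cdots Z_i)=p_i/Z_i\,.
    \]
    Thus, $p_0,\ldots,p_k$ is the required path, and $M$ satisfies $\Pi$.

    Finally, $\D\approx_C\D/C$. Suppose that $p_0,\ldots,p_k$ is a path from $\D$ to $\D/C$ with the pattern $\pi(\sigma)=Z_1\cdots Z_k$. Then $p_i\subseteq p_i/Z_i=p_{i-1}/Z_i$ for every $i\ge1$, and therefore $\D/C\subseteq\D/\pi(\sigma)$. Since $\eps\in\D/C$, we obtain $\pi(\sigma)\in\D$, which contradicts $\Pi\not\vdash\sigma$.
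  \end{IEEEproof}

  In the second step, we turn the frame into a plant. Intuitively, the $\approx_Z$-class of a point is split into additive shares, as in secret sharing, and each share is stored in the interleaving of two events of $Z$. Prescribing the projections to two alphabets, neither of which contains $Z$, always leaves one share free.

  \begin{lem}\label{lemPlant}
    Let $\#$ be a common event of $\Pi\cup\{\sigma\}$, and let a finite frame satisfy $\Pi$ but not $\sigma$. Then there is a finite plant language $L$ that satisfies $\Pi$, in which $\#$ occurs only at the ends of strings, and that contains strings $s\sim_{C(\sigma)}t$ ending with $\#$ and joined by no $\pi(\sigma)$-path.
  \end{lem}
  \begin{IEEEproof}
    Let $M$ be the frame, let $C=C(\sigma)$, and let $\hat p\approx_C\hat q$ be joined by no $\pi(\sigma)$-path. If $\{\#\}\in\A$, we replace $M$ by the $\approx_{\{\#\}}$-class of $\hat p$. No path leaves this class, and hence the assumptions are preserved. Let $N=|M|$ and $\A'=\A\setminus\{\{\#\}\}$. For every $Z\in\A'$, we fix a map $c_Z\colon M\to\{0,\ldots,N-1\}$ such that $c_Z(p)=c_Z(q)$ if and only if $p\approx_Z q$.

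    A {\em slot\/} is a pair $(Z,S)$ with $Z\in\A'$, $S\subseteq Z\setminus\{\#\}$, and $|S|=\min\{2,|Z|-1\}$. An {\em assignment\/} maps the slots to $\{0,\ldots,N-1\}$. We write $\xi=_U\eta$ if the assignments $\xi$ and $\eta$ agree on all slots $(Z,S)$ with $S\subseteq U$. An assignment $\xi$ {\em represents\/} a point $p\in M$ if
    \begin{equation}\label{eqShares}
      \sum\nolimits_S\xi(Z,S)\equiv c_Z(p)\pmod N
    \end{equation}
    for every $Z\in\A'$. Every point is represented by some assignment, because every $Z\in\A'$ has a slot of its own.

    We encode $\xi$ by a string $w(\xi)$ that consists of one segment for each slot. The slots are taken in a fixed order, those with $|S|=2$ first. A slot with $S=\{a,b\}$ and the value $i$ contributes $a^iba^{N-1-i}$, where the roles of $a$ and $b$ are fixed in advance. A slot with $S=\{a\}$ and the value $i$ contributes $a^i$. Every event $a$ has at most one slot of the latter kind, namely for $Z=\{a,\#\}$.

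    Let $\xi$ and $\eta$ represent $p$ and $q$, respectively, and let $U,V\in\A$. We need three facts.

    (a) {\em $w(\xi)\sim_U w(\eta)$ if and only if $\xi=_U\eta$.} Indeed, the length of $P_U(a^iba^{N-1-i})$ does not depend on $i$. This projection determines $i$ if $\{a,b\}\subseteq U$, and it does not depend on $i$ otherwise. The remaining segments are powers of pairwise distinct events.

    (b) {\em If $\xi=_U\eta$, then $p\approx_U q$.} For $U\in\A'$, this follows from~\eqref{eqShares} with $Z=U$. For $U=\{\#\}$, all points are equivalent.

    (c) {\em If $\xi=_{U\cap V}\eta$ and $p\approx_U p'\approx_V q$, then $p'$ is represented by an assignment $\zeta$ with $\xi=_U\zeta=_V\eta$.} To see this, let $\zeta$ agree with $\xi$ on the slots with $S\subseteq U$, and with $\eta$ on the slots with $S\subseteq V$. These requirements are compatible. Consider $Z\in\A'$. If $Z\subseteq U$, then the values of its slots sum to $c_Z(p)=c_Z(p')$ modulo $N$, and the case $Z\subseteq V$ is analogous. Otherwise, there are $a\in Z\setminus U$ and $b\in Z\setminus V$, possibly equal, and neither of them is $\#$. Some slot $(Z,S)$ satisfies $a,b\in S$. Its value is not prescribed, and we choose it last among the slots of $Z$, so that the sum is $c_Z(p')$ modulo $N$.

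    Let $F$ be the set of all $w(\xi)$ such that $\xi$ represents a point, and let $m$ be the maximal length of a string of $F$. Let $B$ consist of the strings over $\Sigma\setminus\{\#\}$ in which no event occurs more than $m$ times. The language
    \[
      L=B\cup F\#
    \]
    is finite and prefix-closed.

    Consider a premise with the alphabets $X$ and $Y$, and two strings of $L$ that agree on $X\cap Y$. Since $\#\in X\cap Y$, either both are in $B$, or both are in $F\#$. In the first case, their merge is in $B$, which gives an $XY$-path, and hence also a $YXY$-path. In the second case, they are $w(\xi)\#$ and $w(\eta)\#$, where $\xi$ and $\eta$ represent some $p$ and $q$. By (a) and (b), $\xi=_{X\cap Y}\eta$ and $p\approx_{X\cap Y}q$. If the premise is $\MOC(X,Y)$, there is a path $p\approx_X p'\approx_Y q$, which (c) and (a) transfer to $L$. If it is $\OC(X,Y)$, there is a path $p\approx_Y p'\approx_X p''\approx_Y q$. Applying (c) to the pair $\xi,\xi$ with $U=V=Y$, we represent $p'$ by some $\xi'=_Y\xi$. Then $\xi'=_{X\cap Y}\eta$, and (c) represents $p''$ by some $\xi''$ with $\xi'=_X\xi''=_Y\eta$. By (a), this gives a $YXY$-path in $L$. Thus, $L$ satisfies $\Pi$.

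    Let $\xi$ represent $\hat p$. By (c) with $U=V=C$, the point $\hat q$ is represented by some $\eta=_C\xi$. The strings $s=w(\xi)\#$ and $t=w(\eta)\#$ satisfy $s\sim_C t$. Every path that starts in $s$ stays in $F\#$. By (a) and (b), a $\pi(\sigma)$-path from $s$ to $t$ would therefore give a $\pi(\sigma)$-path from $\hat p$ to $\hat q$, which does not exist.
  \end{IEEEproof}

  We can now characterize the valid implications.

  \begin{thm}\label{thmMain}
    If $\Pi\cup\{\sigma\}$ has a common event, then the following are equivalent:
    \begin{enumerate}
      \item[(1)] $\Pi\vdash\sigma$;
      \item[(2)] $\Pi\models\sigma$;
      \item[(3)] every finite plant language satisfying $\Pi$ satisfies $\sigma$.
    \end{enumerate}
    If $\sigma=\MOC(X,Y)$, they are also equivalent to:
    \begin{enumerate}
      \item[(4)] for $P=P_X$ and $Q=P_Y$, equality~\eqref{eqSupN} holds for every plant language $L$ satisfying $\Pi$ and every prefix-closed $K\subseteq Q(L)$.
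    \end{enumerate}
  \end{thm}
  \begin{IEEEproof}
    By Lemma~\ref{lemSound}, item (1) implies item (2), which clearly implies item (3). By Lemmas~\ref{lemFrame} and~\ref{lemPlant}, item (3) implies item (1). By~\cite[Corollary~14]{KM22}, item (2) implies item (4).

    It remains to refute item (4) if $\Pi\not\vdash\MOC(X,Y)$. Take $L$, $s$, and $t$ from Lemma~\ref{lemPlant}, and let $K=Q(L)\setminus\{Q(t)\}$. Since $Q(t)$ ends with $\#$, the language $K$ is prefix-closed. The language
    \[
      L_s=\{r\in L\mid P(r)\text{ is a prefix of }P(s)\}
    \]
    is prefix-closed and normal, and it contains $s$. If $r\in L_s$ satisfied $Q(r)=Q(t)$, then $r$ would contain $\#$, and hence $s\sim_X r\sim_Y t$, contrary to the choice of $s$ and $t$. Therefore, $L_s\subseteq K\|L$, and $s$ belongs to the left-hand side of equality~\eqref{eqSupN}. On the other hand, $P_{hi}(Q(s))=P_{hi}(Q(t))$ and $Q(t)\notin\overline K$. Hence no normal sublanguage of $K$ contains $Q(s)$, and $s$ does not belong to the right-hand side.
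  \end{IEEEproof}

\section{Decidability and Complexity}
  A {\em lossy channel machine\/} (LCM) has finitely many states, finitely many messages, and one first-in-first-out channel, which is initially empty. A transition either appends a specified message to the channel or removes a specified message from its head. In addition, any message may disappear from the channel at any time. An LCM is {\em bounded\/} if only finitely many channel contents are reachable.

  We use two known results. First, the question whether a given state of an LCM is reachable is decidable~\cite{AJ96} and \HAck-complete~\cite{CS08,Schmitz16}. Here \HAck{} is the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ of Schmitz~\cite{Schmitz16}; its complete problems have no algorithm with a primitive recursive running time. Second, boundedness of LCMs is undecidable~\cite{Mayr03}.

  To connect LCMs with statements, we isolate the effect of~\eqref{eqInsert}. An {\em insertion system\/} consists of a finite set $\Lambda$ of letters, two distinct letters $x,y\in\Lambda$, and a set $T$ of triples of pairwise distinct letters. A step $u\Rightarrow v$ deletes a letter, doubles a letter, or, for some $(a,c,b)\in T$, replaces a factor $ab$ by $acb$ or a factor $ba$ by $bca$. A word $w$ is {\em derivable\/} if $xy\Rightarrow^* w$. The system is {\em bounded\/} if there is a bound on the number of blocks of derivable words. The following lemma is proved in the Appendix.

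  \begin{lem}\label{lemLCM}
    Given an LCM and its state $f$, we can construct in polynomial time an insertion system with a letter $f\notin\{x,y\}$ such that
    \begin{enumerate}
      \item[(i)] if the state $f$ is reachable, then $xf$ is derivable, and otherwise no derivable word contains $f$;
      \item[(ii)] the system is bounded if and only if the LCM is bounded.
    \end{enumerate}
  \end{lem}

  \begin{thm}\label{thmHAck}
    For instances with a common event, Problem~\ref{prob} is decidable and \HAck-complete. The lower bound holds even for MOC statements whose observable and high-level alphabets have at most three events each.
  \end{thm}
  \begin{IEEEproof}
    By Theorem~\ref{thmMain}, we need to decide whether $\pi(\sigma)\to^* C(\sigma)$. We construct an LCM of polynomial size that first writes $\pi(\sigma)$ and an end marker, and then works in rounds. In a round, it moves the letters from the head of the channel to its tail until it has moved the marker, and it applies at most one rule on the way. Instead of starting a round, it may read $C(\sigma)$ followed by the marker, and enter a target state. The loss of a letter is an application of (R1), and after the loss of the marker, the target is unreachable. Hence the target is reachable if and only if $\Pi\vdash\sigma$, which gives the upper bound.

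    For the lower bound, we take the system of Lemma~\ref{lemLCM}, set $\Sigma=\Lambda\cup\{\#\}$, and use the notation of Example~\ref{exLaws}. Let $\Pi$ consist of $\MOC([ac],[cb])$ for all $(a,c,b)\in T$, and of $\MOC([x],[f])$. Let $\sigma=\MOC([x],[y])$. If the state $f$ is reachable, then $xy\Rightarrow^* xf$, and (R1), (R2), and~\eqref{eqInsert} give $[x][y]\to^*[x][f]\to\{\#\}$.

    Conversely, let $[x][y]\to^*\{\#\}$. The derivation must use the premise $\MOC([x],[f])$, because no other rule can create the first occurrence of $\{\#\}$. We claim that, up to the first such use, every pattern $Z_1\cdots Z_n$ admits a choice of letters $a_i\in Z_i\setminus\{\#\}$ such that $a_1\cdots a_n$ is derivable. This holds initially, and (R1)--(R3) preserve it. Suppose that (R4) replaces $[ac][cb]$ or its reverse by $[c]$. If one of the two chosen letters is $c$, we delete the other. Otherwise, they are $a$ and $b$, and we insert $c$ between them and delete both. This proves the claim. The pattern to which $\MOC([x],[f])$ is first applied contains $[f]$. Hence a derivable word contains $f$, and the state $f$ is reachable.
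  \end{IEEEproof}

\section{Undecidability without a Common Event}
  The rules make no use of prefix-closedness, and Theorem~\ref{thmMain} shows that they do not need it if there is a common event. In general, they do.

  \begin{exmp}\label{exPrefix}
    The premises $\MOC(\{c\},[ab])$ and $\MOC([ac],[cb])$ imply $\MOC([a],[b])$. Indeed, let $s\sim_{\{\#\}}t$. Applied to $\eps$ and $s$, the first premise gives a string $s'\sim_{[ab]}s$ without $c$. In the same way, we obtain $t'\sim_{[ab]}t$ without $c$. Now $s'\sim_{[c]}t'$, and the second premise gives $r$ with $s\sim_{[a]}r\sim_{[b]}t$. The implication is not derivable, because all letters obtained from $[a][b]$ contain $\#$ and at least one other event.
    \hfill$\diamond$
  \end{exmp}

  We now show that the calculus cannot be repaired. The idea is that prefix-closedness connects strings by chains of small changes, with no bound on the length of the chains. The premises shorten all such chains to a path with two steps exactly if an insertion system is unbounded. The bounded case relies on the following construction.

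  \begin{lem}\label{lemPoset}
    For a bounded insertion system, let $\Sigma_a=\{0_a,1_a\}$, for $a\in\Lambda$, be pairwise disjoint alphabets. There is a finite plant language over their union that satisfies $\MOC(\Sigma_a\cup\Sigma_c,\Sigma_c\cup\Sigma_b)$ for every $(a,c,b)\in T$, and does not satisfy $\MOC(\Sigma_x,\Sigma_y)$.
  \end{lem}
  \begin{IEEEproof}
    We first construct a partial order. Let $\lambda(u)$ denote the last letter of $u$. For nonempty derivable words $u$ and $v$, we define
    \[
      u\preceq v\quad\text{if}\quad v\Rightarrow^* u\lambda(v)\,.
    \]
    The relation is reflexive by doubling. It is transitive, because $u\preceq v\preceq w$ gives $w\Rightarrow^* v\lambda(w)\Rightarrow^* u\lambda(v)\lambda(w)\Rightarrow u\lambda(w)$. Let $(E,\le)$ be the partial order obtained by identifying $u$ and $v$ whenever $u\preceq v\preceq u$. Words that differ only in the lengths of their blocks are identified, and hence $E$ is finite. If $u\preceq v\preceq u$ with $\lambda(u)=a\neq b=\lambda(v)$, then $u\Rightarrow^* va\Rightarrow^* uba$, and all the words $u(ba)^n$ are derivable, contrary to boundedness. Thus, $\lambda$ is a well-defined labeling of $E$. It has two properties.

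    (a) {\em An element labeled $x$ lies below an element labeled $y$.} Indeed, $x\preceq xy$.

    (b) {\em If $(a,c,b)\in T$, $d<e$, and $\{\lambda(d),\lambda(e)\}=\{a,b\}$, then an element labeled $c$ lies between $d$ and $e$.} Indeed, for representatives $u\preceq v$, we have $v\Rightarrow^* u\lambda(v)\Rightarrow uc\lambda(v)\Rightarrow uc$. Hence $uc$ is derivable and $u\preceq uc\preceq v$.

    The plant announces the elements of $E$ in any order compatible with $\le$. Enumerate $E$ as $e_1,\ldots,e_n$ so that $e_i<e_j$ implies $i<j$. The {\em code\/} of $e_i$ is the string $1_a0_a^i1_a$, where $a=\lambda(e_i)$. For a string $s$, let $E(s)$ be the set of the elements $e$ whose code is a factor of $P_{\Sigma_{\lambda(e)}}(s)$. Appending an event to $s$ adds at most one element to $E(s)$. Let $z$ be the concatenation of the codes of $e_1,\ldots,e_n$. We define $L$ as the set of all strings $s$ such that no event occurs in $s$ more than $|z|$ times, and $E(s')$ is downward closed for every prefix $s'$ of $s$. Then $L$ is a finite plant language containing $\eps$ and $z$.

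    If $\eps\sim_{\Sigma_x}r\sim_{\Sigma_y}z$, then $E(r)$ contains all elements labeled $y$ and no element labeled $x$. By (a), $r\notin L$, and hence $L$ does not satisfy $\MOC(\Sigma_x,\Sigma_y)$.

    Now let $(a,c,b)\in T$, let $s,t\in L$ satisfy $s\sim_{\Sigma_c}t$, and let $r$ be a merge of $P_{\Sigma_a\cup\Sigma_c}(s)$ and $P_{\Sigma_c\cup\Sigma_b}(t)$. Call an element {\em inner\/} if its label is $a$, $b$, or $c$, and {\em outer\/} otherwise. Let $r'$ be a prefix of $r$, let $e\in E(r')$, and let $d<e$ be inner. We claim that $d\in E(r')$. If both labels are in $\{a,c\}$, this holds because $r'$ agrees on $\Sigma_a\cup\Sigma_c$ with a prefix of $s$. If both are in $\{c,b\}$, we use $t$ instead. By (b), the remaining case is a combination of these two.

    It remains to supply the outer elements. We scan $r$ from left to right. Before each event that adds an element $e$, we insert the codes of all outer elements below $e$ that have not yet been inserted, in the order of their indices. By the claim, the inner elements strictly below $e$ are already present at this position. Therefore, every element is added only after all the smaller ones. Each code is inserted at most once, and so the bound on the number of occurrences is respected. The resulting string is in $L$, and it agrees with $s$ on $\Sigma_a\cup\Sigma_c$ and with $t$ on $\Sigma_c\cup\Sigma_b$.
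  \end{IEEEproof}

  \begin{thm}\label{thmUndec}
    For every $k\ge1$, Problem~\ref{prob} is undecidable even for instances that consist of MOC statements, any $k$ of which have a common event. The valid implications among these instances are not recursively enumerable.
  \end{thm}
  \begin{IEEEproof}
    Given an LCM, we take the insertion system of Lemma~\ref{lemLCM} and the alphabets $\Sigma_a$ of Lemma~\ref{lemPoset}. Let $\Delta$ be the union of these alphabets, let $H$ be a set of $k+1$ new events, and set $\Sigma=\Delta\cup H$ and $Z_a=\Sigma_a\cup H$. The premises are
    \begin{align}
      &\MOC(Z_a\cup Z_c,\,Z_c\cup Z_b) &&\text{for }(a,c,b)\in T\,,\label{eqP1}\\
      &\MOC(\Sigma\setminus\{g\},\,\Sigma\setminus\{h\}) &&\text{for }g\in\Delta,\ h\in H\,,\label{eqP2}
    \end{align}
    and $\sigma=\MOC(Z_x,Z_y)$. Every core misses at most one event of $H$, and hence any $k$ statements have a common event. We show that $\Pi\models\sigma$ if and only if the system is unbounded.

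    If the system is bounded, we view the language of Lemma~\ref{lemPoset} as a language over $\Sigma$. No event of $H$ occurs in it. Therefore, it satisfies~\eqref{eqP1} and violates $\sigma$. It also satisfies~\eqref{eqP2}, because its strings that agree on $\Sigma\setminus\{g,h\}$ agree on $\Sigma\setminus\{g\}$.

    Assume that the system is unbounded, and let a plant language $L$ satisfy $\Pi$. We call two strings of $L$ {\em neighbors\/} if they agree on $\Sigma\setminus\{g\}$ for some $g\in\Delta$. We claim that every $s\in L\setminus H^*$ has a neighbor with fewer occurrences of events of $\Delta$. Write $s=ugh_1\cdots h_m$ with $g\in\Delta$ and $h_j\in H$, and let $s_j=ugh_1\cdots h_j$. By prefix-closedness, $u$ and all $s_j$ are in $L$. We construct $r_0,\ldots,r_m\in L$ such that
    \[
      s_j\sim_{\Sigma\setminus\{g\}}r_j\sim_\Delta u\,.
    \]
    Let $r_0=u$. For $j\ge1$, both $s_j$ and $r_{j-1}$ agree with $s_{j-1}$ on $\Sigma\setminus\{g,h_j\}$. Hence~\eqref{eqP2} provides $r_j\in L$ with $s_j\sim_{\Sigma\setminus\{g\}}r_j\sim_{\Sigma\setminus\{h_j\}}r_{j-1}$, as required. The string $r_m$ proves the claim.

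    Neighbors agree on $H$, and so every $s\in L$ is connected to $P_H(s)$ by a chain of neighbors. Consequently, any two distinct strings $s\sim_H t$ of $L$ are connected by a chain of neighbors $s=t_0,t_1,\ldots,t_n=t$. Since the system is unbounded, some word $a_1\cdots a_{2n}$ with $a_i\neq a_{i+1}$ for all $i$ is derivable. An event of $\Delta$ belongs to only one of the sets $Z_a$. Thus, $t_{i-1}$ and $t_i$ agree on $Z_{a_{2i-1}}$ or on $Z_{a_{2i}}$. Repeating strings where necessary, we obtain a path from $s$ to $t$ with the pattern $Z_{a_1}\cdots Z_{a_{2n}}$. By (R1), (R2), and~\eqref{eqInsert}, $Z_xZ_y\to^* Z_{a_1}\cdots Z_{a_{2n}}$, and Lemma~\ref{lemSound} gives a $Z_xZ_y$-path from $s$ to $t$. Hence $L$ satisfies $\sigma$.

    By Lemma~\ref{lemLCM}, $\Pi\models\sigma$ if and only if the LCM is unbounded. Boundedness is undecidable, and it is semi-decidable by exploring the reachable configurations. Therefore, the unbounded LCMs are not recursively enumerable.
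  \end{IEEEproof}

  The counterexample in the proof is finite, and the other direction does not use regularity. Theorem~\ref{thmUndec} thus remains true if Problem~\ref{prob} ranges over finite plant languages only, or over all prefix-closed languages.

\section{Hierarchies with Fixed Sensors}
  In the instances constructed for Theorem~\ref{thmHAck}, the observable alphabets vary freely. Suppose instead that a set $O\subseteq\Sigma$ of observable events is fixed, and that only the levels are chosen. Abstracting the level $P_Z(L)$ to a level over $Y\subseteq Z$ is (M)OC if and only if $L$ satisfies the corresponding statement with the alphabets $X=O\cap Z$ and $Y$. These are exactly the statements with
  \[
    Y\cap O\subseteq X\subseteq O\,,
  \]
  and we call them {\em $O$-statements}. Their core is $Y\cap O$. If $Y\subseteq O$, then $Y\subseteq X$, and the statement holds in every plant. The other implications are described by chains of premises.

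  \begin{thm}\label{thmFixed}
    Let $\Pi\cup\{\sigma\}$ be a set of $O$-statements with a common event, where $\sigma$ has the alphabets $X$ and $Y\not\subseteq O$. Call a premise with the alphabets $U$ and $V$ {\em usable\/} if $Y\subseteq V$ and, in addition, the premise is an MOC statement or $\sigma$ is an OC statement. Let $\mathcal R$ be the least family such that $X\in\mathcal R$, and $U\cap V\in\mathcal R$ for every usable premise whose observable alphabet $U$ includes a member of $\mathcal R$. Then
    \[
      \Pi\models\sigma\quad\text{if and only if}\quad X\cap Y\in\mathcal R\,.
    \]
    In particular, implication of $O$-statements with a common event is decidable in polynomial time.
  \end{thm}
  \begin{IEEEproof}
    We use Theorem~\ref{thmMain}. Consider a usable premise and a member $W\subseteq U$ of $\mathcal R$. For an MOC premise, $WY\to^* UVY\to(U\cap V)Y$. For an OC premise, $YWY\to^* YVUVY\to Y(U\cap V)Y$. By induction and (R1), $\pi(\sigma)\to^* W$ for every $W\in\mathcal R$, which proves one direction.

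    For the other direction, call a letter {\em high\/} if it includes $Y$, and {\em low\/} if it includes a member of $\mathcal R$. No subset of $O$ is high, and every member of $\mathcal R$ lies between $Y\cap O$ and $O$. We claim that every pattern obtained from $\pi(\sigma)$ can be written as $\alpha\beta\gamma$, where $\alpha$ and $\gamma$ consist of high letters, $\beta$ consists of low letters, and $\alpha=\eps$ if $\sigma$ is an MOC statement.

    This holds initially, and (R1)--(R3) preserve it. Suppose that (R4) is applied for a premise with the alphabets $U$ and $V$. Since $U\subseteq O$, the rewritten occurrence of $U$ lies in $\beta$, and it suffices to show that $U\cap V=V\cap O$ is low. If a rewritten occurrence of $V$ lies in $\beta$, then $V$ includes a member of $\mathcal R$, and so does $V\cap O$. Otherwise, $V$ is high. Moreover, if the premise is an OC statement, then its first letter lies in $\alpha$, and hence $\sigma$ is an OC statement. The premise is thus usable, and $U\cap V\in\mathcal R$. This proves the claim.

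    If $\pi(\sigma)\to^* X\cap Y$, then the letter $X\cap Y=Y\cap O$ is low, because it is not high. It is included in every member of $\mathcal R$, and therefore it belongs to $\mathcal R$. Finally, $\mathcal R$ is computed by a search in a graph with at most $|\Pi|+1$ vertices.
  \end{IEEEproof}

\section{Conclusion}
  We studied which (M)OC statements follow from others in every plant. If the statements have a common event, four rules give a complete answer, both for the conditions themselves and for the agreement of the supremal normal sublanguages of prefix-closed specifications. The problem is then \HAck-complete, and it is polynomial for fixed sensors. If only every $k$ of the statements are required to have a common event, the problem is undecidable.

  Our lower bounds use MOC statements, and we do not know whether they hold for OC statements alone. It is also open whether decidability survives if the premises may include the observer property or local observation consistency.

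\appendix[Proof of Lemma~\ref{lemLCM}]
  We simulate the LCM by a machine with two lossy stacks, and this machine by an insertion system.

\subsection{From a Channel to Two Stacks}
  A {\em two-stack machine\/} has disjoint stack alphabets $\Gamma_1$ and $\Gamma_2$, with bottom symbols $x\in\Gamma_1$ and $y\in\Gamma_2$. A configuration is a triple $(u,q,v)$, where $q$ is a state, $u\in\Gamma_1^*$, and $v\in\Gamma_2^*$. The top of a stack is its last symbol, and the initial configuration is $(x,q_0,y)$. There are three kinds of moves.
  \begin{itemize}
    \item Any stack symbol may be deleted or doubled. We write $u\unlhd u'$ if $u$ is obtained from $u'$ by zero or more such moves.
    \item A state may carry one symbol $c\notin\{x,y\}$. While in this state, the machine may push $c$ to the corresponding stack, provided that this stack is nonempty.
    \item A transition $\tau=(q,a_\tau,b_\tau,q')$ changes the state from $q$ to $q'$ if the tops of the stacks are $a_\tau$ and $b_\tau$.
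  \end{itemize}
  Notice that $x$ and $y$ occur only in the first blocks of the stacks.

  For the given LCM, each $\Gamma_i$ consists of the bottom symbol, a separator $\$$, and a copy of the messages; we omit the index $i$ of these symbols. The {\em value\/} of a stack is obtained by shrinking every block to one symbol and then keeping only the messages. If $u\unlhd u'$, then the value of $u$ is a subword of the value of $u'$. A stack whose value has length $n$ has at most $2n+2$ blocks.

  Using new states, we build three routines for stack $i$. A transition that does not test a stack stands for the transitions with all possible tops of that stack.
  \begin{itemize}
    \item $\mathrm{put}_i(m)$ passes through a state carrying $m$, and then through a state carrying $\$$. It changes a value $z$ to a subword of $zm$.
    \item $\mathrm{get}_i(m)$ tests that the top is $m$, and then that the top is $\$$ or the bottom symbol. The topmost block must disappear between the tests. Hence a value $z$ changes to some $z'$ such that $z'm$ is a subword of $z$.
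    \item $\mathrm{empty}_i$ tests that the top is the bottom symbol, in which case the value is $\eps$.
  \end{itemize}
  On stacks of the form $xm_1\$\cdots m_n\$$ or $ym_1\$\cdots m_n\$$, the routines can be executed as an exact push, pop, and emptiness test that preserve this form. The loss of a message can be imitated by deleting it together with its separator.

  The machine contains the states of the LCM, which carry no symbols, and it has the same initial state. A transition writing $m$ is replaced by $\mathrm{put}_1(m)$. A transition reading $m$ is replaced by the following program: repeat $\mathrm{get}_1(m');\mathrm{put}_2(m')$ for arbitrary messages $m'$; execute $\mathrm{empty}_1$ and $\mathrm{get}_2(m)$; repeat $\mathrm{get}_2(m');\mathrm{put}_1(m')$ for arbitrary messages $m'$; execute $\mathrm{empty}_2$.

  If the LCM reaches a state $q$ with the content $m_1\cdots m_n$, then the machine reaches $(xm_1\$\cdots m_n\$,q,y)$. Conversely, let $z_1$ and $z_2$ be the values of the stacks in an arbitrary run. Every iteration of the two loops replaces $z_1z_2^R$ by a subword. The routine $\mathrm{get}_2(m)$ between the loops is executed with $z_1=\eps$, and hence it acts on $z_1z_2^R$ as reading $m$ combined with losses. By induction, whenever the machine is in a state $q$ of the LCM, $z_2=\eps$ and the LCM can reach $q$ with the content $z_1$. Until the next such state, neither value is longer than $|z_1|+1$. Therefore, the two machines reach the same states of the LCM, and the LCM is bounded if and only if the number of blocks of reachable stacks is bounded.

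\subsection{From Two Stacks to Insertions}
  The letters of the insertion system are the stack symbols, the states, and two new letters $\ell_\tau$ and $r_\tau$ for every transition $\tau$. The triples are
  \begin{enumerate}
    \item[(T1)] $(x,q_0,y)$;
    \item[(T2)] $(a,c,q)$ if $q$ carries $c\in\Gamma_1$ and $a\in\Gamma_1\setminus\{c\}$, and $(q,c,b)$ if $q$ carries $c\in\Gamma_2$ and $b\in\Gamma_2\setminus\{c\}$;
    \item[(T3)] $(a_\tau,\ell_\tau,q)$ and $(q,r_\tau,b_\tau)$ if $\tau$ leaves $q$;
    \item[(T4)] $(\ell_\tau,q',r_\tau)$ if $\tau$ enters $q'$.
  \end{enumerate}

  If $(u,q,v)$ is reachable, then $uqv^R$ is derivable. Indeed, (T1) creates the initial configuration, and a push is (T2) or a doubling. For a transition $\tau$ from $q$ to $q'$, we insert $\ell_\tau$ and $r_\tau$ by (T3), delete $q$, insert $q'$ by (T4), and delete $\ell_\tau$ and $r_\tau$.

  Conversely, we claim that every derivable word has the form $u\,\alpha\,\mu\,\beta\,v^R$ for which there is a reachable configuration $(u',q,v')$, called its {\em witness}, such that
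  \begin{itemize}
    \item $u\unlhd u'$, $v\unlhd v'$, and $\mu\in q^*$;
    \item $\alpha=\eps$, or $\alpha\in\ell_\tau^+$ for a transition $\tau$ such that either $\tau$ enters $q$, or $\tau$ leaves $q$ and the top of $u'$ is $a_\tau$;
    \item $\beta=\eps$, or $\beta\in r_{\tau'}^+$ for a transition $\tau'$ such that either $\tau'$ enters $q$, or $\tau'$ leaves $q$ and the top of $v'$ is $b_{\tau'}$.
  \end{itemize}

  The initial configuration is a witness of $xy$, and deleting or doubling a letter preserves the witness. For every triple $(a,c,b)$, the letter $a$ belongs to an earlier one of the five parts than $b$. Hence the factor $ba$ never occurs, and we only need to consider insertions into $ab$.

  If (T1) is applied, then the word belongs to $x^+y^+$, and the initial configuration is a witness of the result.

  If (T2) or (T3) is applied on the left of $\mu$, then $\alpha=\eps$, the word $u$ is nonempty, and the state in the triple is $q$. The new witness is $(uc,q,v')$ for (T2) and $(u,q,v')$ for (T3). It is reachable from the old one, and the condition on $\beta$ is unaffected. Insertions on the right are symmetric.

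  If (T4) is applied for a transition $\tau$ entering $q'$, then $\mu=\eps$, $\alpha\in\ell_\tau^+$, and $\beta\in r_\tau^+$. If $q'=q$, we keep the witness. Otherwise, $\tau$ leaves $q$, and the tops of $u'$ and $v'$ are $a_\tau$ and $b_\tau$. Thus, $(u',q',v')$ is reachable, and it is a witness of the result, because $\tau$ enters $q'$. This proves the claim.

  A derivable word containing $f$ has a witness with the state $f$, and so $f$ is reachable in the LCM. Conversely, if $f$ is reachable, then some word $xm_1\$\cdots m_n\$fy$ is derivable, and hence so is $xf$. This proves (i). A derivable word has at most three more blocks than the two stacks of its witness together, and every reachable pair of stacks appears in a derivable word. This proves (ii). Both constructions take polynomial time.
  \hfill\IEEEQED

\end{document}
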